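\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm,booktabs,tabularx,float,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\Fr}{\mathsf F}
\newcommand{\Orth}{\operatorname{Orth}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Muon Beyond Gradient Tracking: A $T^{-2/7}$ Rate and Nonsmooth Convergence from an Entropy Bound}
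\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonconvex rates for Muon are usually proved by showing that its momentum tracks the current gradient. This argument needs smoothness and stops at $T^{-1/4}$. Faster rates and nonsmooth rates have been obtained by moving the gradient query or by smoothing the polar map. We show that, with random initialization, neither change is needed. If the gradient and Hessian are Lipschitz, a moving average of the weights of layer-wise Muon has expected nuclear gradient norm $\mathcal O(T^{-2/7})$, while the unaveraged weights cannot beat $T^{-1/4}$ under any constant tuning. If the objective is only Lipschitz, a random fluctuation of the step length suffices to reach $(R,\epsilon)$-Goldstein stationarity in $\mathcal O(R^{-1}\epsilon^{-3})$ steps. Both upper bounds allow arbitrary state-dependent noise of bounded variance, and either exact polar factors or logarithmically many Newton--Schulz iterations. The faster smooth rate extends to zero-initialized Nesterov momentum when sample gradients are Lipschitz and the noise has a Gaussian component. The proofs rest on one observation: a Muon step contracts volume in the space of weights and momenta by a fixed factor, whatever the objective. This limits the information that the momentum can hold about the latest sample. The constants have their usual size for isotropic noise and depend on the parameter count in general.
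\end{abstract}

\section{Introduction}
\label{sec:introduction}
Muon moves each weight matrix along the approximate polar factor of a momentum buffer \citep{Jordan2024}. The standard analysis regards this buffer as an estimate of the current gradient. With learning rate $\gamma$, momentum $1-\delta$ and smoothness constant $\cL$, it gives a stationarity bound of the form
\begin{equation}
\label{eq:tracking}
\frac{D}{\gamma T}+S\sqrt\delta+\frac{\cL\gamma}{\delta},
\end{equation}
where $D$ is the initial gap and $S$ measures the noise. The last term accounts for the change of the gradient during the memory of the buffer. It forces smoothness, ties the learning rate to the momentum, and leads to the rate $T^{-1/4}$. Our starting point is the analysis of \citet{Peng2026}, who prove such a bound for layer-wise Muon with finite Newton--Schulz iterations and Nesterov momentum and emphasize this coupling. We ask whether Muon still works when its momentum does not track the gradient.

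Earlier answers change the algorithm. Under a Lipschitz Hessian, \citet{CutkoskyMehta2020} improve the complexity of normalized momentum from $\epsilon^{-4}$ to $\epsilon^{-7/2}$ by querying gradients at far extrapolated points, and \citet{ZhangLin2026} do the same for Muon. For nonsmooth objectives, the online-to-nonconvex conversion of \citet{CMO2023} requires an online learner with small regret. The polar update corresponds to follow-the-leader, whose worst-case regret is linear. Accordingly, \citet{Jiang2026} smooth the nuclear norm, and \citet{LiTsuchiya2026} use the smoothing provided by a limited number of Newton--Schulz steps under a fixed normalization. For exact-polar Muon with fixed momentum there are convex Lipschitz counterexamples \citep{Parshakova2026,Lai2026}. With a momentum schedule and vanishing polar error, \citet{Lai2026} prove asymptotic convergence in nonconvex settings.

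We prove that the ordinary polar update attains both the $\epsilon^{-7/2}$ and the $R^{-1}\epsilon^{-3}$ complexity. To our knowledge, neither was known for this update, even in the special case of sign momentum. We also prove that weight averaging is necessary for the first of these. Table~\ref{tab:comparison} summarizes the comparison. Our assumptions are not weaker in every respect. We use random initialization and accurate orthogonalization, and in the worst case our constants depend more strongly on dimension than those of the modified methods.

\begin{table}[H]
\centering
\caption{Stochastic nonconvex guarantees for Muon. NS stands for Newton--Schulz. Only the dependence on accuracy is shown; norms and noise models differ between rows.}
\label{tab:comparison}
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X l>{\raggedright\arraybackslash}X@{}}
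\toprule
\textbf{Work}&\textbf{Update}&\textbf{Objective}&\textbf{Guarantee}\\
\midrule
\citet{Peng2026}&Fixed finite NS, Nesterov&Generalized smooth&$\epsilon^{-4}$\\
\citet{ZhangLin2026}&Polar or NS&Generalized smooth&$\epsilon^{-4}$\\
\citet{ZhangLin2026}&Extrapolated gradient queries&Lipschitz Hessian&$\epsilon^{-7/2}$\\
\citet{LiTsuchiya2026}&NS as smoothing, fixed normalization&Nonsmooth&Rate from a regret bound\\
\citet{Lai2026}&Vanishing polar error&Nonsmooth&Asymptotic convergence\\
\midrule
Corollary~\ref{cor:rate}&Polar or NS, optional Nesterov&Lipschitz Hessian&$\epsilon^{-7/2}$ at averaged weights\\
Theorem~\ref{thm:lower}&Same&Lipschitz Hessian&$\Omega(\epsilon^{-4})$ at raw weights\\
Theorem~\ref{thm:nonsmooth}&Polar or NS, random step length&Lipschitz&$R^{-1}\epsilon^{-3}$\\
\bottomrule
\end{tabularx}
\end{table}

The difficulty is that the update direction is correlated with the latest gradient noise. The polar map is discontinuous, so this correlation can be large whenever the momentum is nearly rank deficient. One might expect that a suitable objective could keep it there. We show that no objective can sustain a large correlation. For a fixed sample, the momentum update is a shear combined with a contraction by $1-\delta$, and the weight update is another shear. In $d$ parameters, a step therefore removes about $d\delta$ units of differential entropy. It adds exactly the mutual information between the sample and the new state. Since total entropy can grow only logarithmically with time, this information averages at most about $d\delta$ per step.

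The remaining ingredients have precedents. Using the momentum norm as a kinetic energy follows the Lyapunov analysis of Lion by \citet{Chen2024} and is a form of the be-the-leader inequality \citep{KalaiVempala2005}. Bounding bias by mutual information is due to \citet{RussoZou2016} and \citet{XuRaginsky2017}. The principle that slow entropy growth implies approximate shift invariance is classical for random walks \citep{KV1983}. Random step lengths and averaged weights appear in the analyses of \citet{ZhangCutkosky2024} and \citet{AhnCutkosky2024}. For SGD, a gap between averaged and raw iterates follows from \citet{Fang2019} and \citet{DroriShamir2020}. The new step is to obtain the stability of the update from the volume identity of the whole feedback loop.

\section{Preliminary}
\label{sec:preliminary}
We minimize $F$ over $\mathcal S=\prod_{l=1}^L\mathbb R^{m_l\times n_l}$. Put $d=\sum_lm_ln_l$ and $r=\max_l\min\{m_l,n_l\}$. We use the dual pair of norms
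\[
\|X\|=\max_l\|X^{(l)}\|_{\mathrm{op}},\qquad
\|G\|_*=\sum_l\|G^{(l)}\|_{\mathrm{nuc}}.
\]
The Frobenius norm of the tuple satisfies $\|X\|_\Fr\le\sqrt d\,\|X\|$ and $\|G\|_\Fr\le\|G\|_*$. Blocks of size $1\times1$ give sign momentum, and blocks with one row give normalized momentum.

Algorithm~\ref{alg:muon} uses the two-coefficient recursion of \citet{Peng2026}. The choice $\beta_2=1$ is plain momentum, and $\beta_2=\beta$ is the usual Nesterov rule. The average $Y_t$ is only an output and never affects training. The multiplier $s_t$ equals $1$ except in Theorem~\ref{thm:nonsmooth}.

\begin{algorithm}[H]
\caption{Layer-wise Muon with averaged output}
\label{alg:muon}
\begin{algorithmic}[1]
\Require $\gamma>0$, $\beta=1-\delta\in[1/2,1)$, $\beta_2\in[\beta,1]$, initial $X_1,M_0$; set $Y_0=X_1$.
\For{$t=1$ to $T$}
\State $G_t\gets g(X_t,\xi_t)$ \Comment{Stochastic gradient}
\State $M_t\gets\beta M_{t-1}+\delta G_t$
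\State $N_t\gets\beta_2M_t+(1-\beta_2)G_t$
\State $O_t\gets\Orth(N_t)$ \Comment{Applied to each block}
\State $X_{t+1}\gets X_t-\gamma s_tO_t$
\State $Y_t\gets\beta Y_{t-1}+\delta X_t$
\EndFor
\end{algorithmic}
\end{algorithm}

Throughout, $\Orth$ is any measurable map with
\begin{equation}
\label{eq:orth}
\|\Orth(N)\|\le1,\qquad
\ip{N}{\Orth(N)}\ge(1-\delta/10)\|N\|_*.
\end{equation}
The exact polar factor qualifies. So does the classical finite iteration, without any condition on the spectrum; see \citet[Lemma 2.6]{ZhangLin2026} for similar estimates.

\begin{proposition}[Finite orthogonalization]
\label{prop:ns}
Normalize each nonzero block by its Frobenius norm and apply $J$ steps of $Z\mapsto(3Z-ZZ^\top Z)/2$. Map zero blocks to zero. Then \eqref{eq:orth} holds whenever $J\ge\log_{3/2}(10r/\delta)$.
\end{proposition}

\begin{assumption}[Lower bound and initialization]
\label{ass:init}
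We have $F\ge F^*>-\infty$. The initial values are independent, with $X_1\sim\mathcal N(X^\circ,a^2I)$ and $M_0\sim\mathcal N(0,b^2I)$ for some $X^\circ$, $a>0$ and $b\ge0$. Write $D=\E F(X_1)-F^*$ and $E_0=\E\|M_0\|_*\le bd$.
\end{assumption}

\begin{assumption}[Noise]
\label{ass:noise}
The map $g$ is measurable. The samples $\xi_t$ are i.i.d.\ and independent of the initialization. For almost every $X$, the noise $\Xi(X,\xi)=g(X,\xi)-\nabla F(X)$ has mean zero. One of the following holds for almost every $X$:
\begin{enumerate}
\item[(a)] $\E\|\Xi(X,\xi)\|_*^2\le\nu^2$;
\item[(b)] $\E\exp\ip{\Xi(X,\xi)}{V}\le\exp(\nu^2\|V\|^2/2)$ for all $V\in\mathcal S$.
\end{enumerate}
Write $S=\nu\sqrt d$ and $\Xi_t=\Xi(X_t,\xi_t)$.
\end{assumption}

\begin{assumption}[Regularity]
\label{ass:reg}
Each result states which of the following conditions it uses. They are required for all $X,Y$.
\begin{enumerate}
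\item[(S)] $\|\nabla F(X)-\nabla F(Y)\|_*\le\cL\|X-Y\|$.
\item[(H)] $\|\nabla F(Y)-\nabla F(X)-\nabla^2F(X)[Y-X]\|_*\le\frac\rho2\|Y-X\|^2$.
\item[(Lip)] $|F(X)-F(Y)|\le\Lambda\|X-Y\|$.
\end{enumerate}
\end{assumption}

\paragraph{Scope of the assumptions.}
The noise may be discrete, skewed, dependent on $X$, and correlated across layers. Case (a) is bounded variance. Case (b) is included because it gives much smaller constants for noise that is spread over many directions; see Remark~\ref{rem:dimension}. Under (Lip), the gradient exists almost everywhere by Rademacher's theorem. This suffices because the iterates will be shown to have densities. Small values of $a$ and $b$ cost only logarithmic terms, so both may be polynomially small in $T$.

\section{Main Results}
\label{sec:main}
Assumptions~\ref{ass:init} and~\ref{ass:noise} are in force throughout. Set $\Gamma=\sqrt{2\cL D}+\cL\gamma T+S$ under (S), and $\Gamma=\Lambda+S$ under (Lip). Define
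\begin{equation}
\label{eq:theta}
\ell=\log\Bigl(1+\frac{\gamma T}{a}\Bigr)+\log\Bigl(1+\frac\Gamma b\Bigr),
\qquad \theta=2\delta+\frac\ell T.
\end{equation}
Under the schedules below, $\theta$ is of order $\delta$. We write $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information.

\subsection{A common entropy and energy argument}
Every upper bound is proved in four steps. We bound the information that the state holds about fresh randomness, convert it into a bound on bias, telescope the momentum norm, and telescope the objective. The first step uses no continuity or alignment property of $\Orth$.

\begin{proposition}[Information bound]
\label{prop:budget}
Assume (S) or (Lip), $\beta_2=1$ and $b>0$. Let $s_t\in[0,1]$ be independent of each other, the samples and the initialization. Then all pairs $(X_t,M_t)$ and $(X_{t+1},M_t)$ have densities, and
\[
I_t=I\bigl(\xi_t;(X_t,M_t)\bigr),\qquad I_t'=I\bigl(s_t;(X_{t+1},M_t)\bigr)
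\]
satisfy
\begin{equation}
\label{eq:budget}
\frac1T\sum_{t=1}^T(I_t+I_t')\le d\theta.
\end{equation}
\end{proposition}

\paragraph{Plain momentum.}
The first consequence is a bound on the momentum in which the term $\cL\gamma/\delta$ of \eqref{eq:tracking} becomes $\cL\gamma$.

\begin{theorem}[Momentum bound without tracking]
\label{thm:plain}
Assume (S), $\beta_2=1$ and $b>0$. For every $\gamma>0$ and $\delta\in(0,1/2]$,
\begin{equation}
\label{eq:plain}
\frac1T\sum_{t=1}^T\E\|M_t\|_*
\le\frac{2D}{\gamma T}+\cL\gamma+4S\sqrt\theta+\frac{2E_0}{\delta T}.
\end{equation}
\end{theorem}

\paragraph{Nesterov momentum.}
With $\beta_2<1$, the weight update is no longer a shear of $(X,M)$. It is still a shear of $(X,M,G)$, and we can use this when the stochastic gradient has a regular density. In that case the momentum may also start from zero.

\begin{theorem}[Nesterov correction]
\label{thm:nesterov}
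Assume (S), $\beta_2\in[\beta,1]$ and $M_0=0$. Suppose that $\xi=(\omega,Z)$, where $Z\sim\mathcal N(0,I)$ is independent of $\omega$, and that for some $\tau>0$,
\[
g(X,\xi)=g_0(X,\omega)+\tau Z,\qquad
\|g_0(X,\omega)-g_0(Y,\omega)\|_*\le\cL\|X-Y\|.
\]
Define $\theta$ by \eqref{eq:theta} with $\delta\tau$ in place of $b$, and put
\[
\chi=\frac1d\Bigl(\frac{\cL\gamma\,\E\|Z\|}{\tau}+\frac{\cL^2\gamma^2}{2\tau^2}\Bigr).
\]
Then
\begin{equation}
\label{eq:nesterov}
\frac1T\sum_{t=1}^T\E\|M_t\|_*
\le\frac{2D}{\gamma T}+19\cL\gamma+4S\sqrt{\theta+\chi}+6\delta S+\frac{8S}T.
\end{equation}
\end{theorem}

\subsection{A faster rate at the averaged weights}
The momentum need not be close to $\nabla F(X_t)$. Under (H) it is close to $\nabla F(Y_t)$, because the first-order terms cancel in the average.

\begin{corollary}[$T^{-2/7}$ rate]
\label{cor:rate}
Assume (H) and the conditions of Theorem~\ref{thm:plain} or Theorem~\ref{thm:nesterov}. Let $\mathcal B$ be the right-hand side of \eqref{eq:plain} or \eqref{eq:nesterov}, respectively. Then
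\begin{equation}
\label{eq:average}
\frac1T\sum_{t=1}^T\E\|\nabla F(Y_t)\|_*
\le\mathcal B+S\sqrt\delta+\frac{\rho\gamma^2}{\delta^2}+\frac{E_0+\sqrt{2\cL D}}{\delta T}.
\end{equation}
For $D,S,\rho>0$, choose
\begin{equation}
\label{eq:schedule}
\epsilon_T=\Bigl(\frac{DS^2\sqrt\rho}{T}\Bigr)^{2/7},\qquad
\delta=\frac{\epsilon_T^2}{S^2},\qquad
\gamma=\delta\sqrt{\frac{\epsilon_T}\rho}.
\end{equation}
Then the left-hand side of \eqref{eq:average} is at most $10\epsilon_T$ for all sufficiently large $T$. Thus $\mathcal O(DS^2\sqrt\rho\,\epsilon^{-7/2})$ stochastic gradients suffice as $\epsilon\to0$.
\end{corollary}

The same improvement is impossible at the points $X_t$, already for one scalar parameter. In that case both the polar factor and the routine of Proposition~\ref{prop:ns} equal the sign function.

\begin{theorem}[The raw weights remain at $T^{-1/4}$]
\label{thm:lower}
There are absolute constants $c,T_0>0$ with the following property. Let $d=1$, $\Orth=\operatorname{sign}$, $T\ge T_0$, $X_1\sim\mathcal N(0,1)$ and $0\le b\le1/T$. For any $\gamma>0$, $\beta\in[0,1)$ and $\beta_2\in[\beta,1]$, possibly depending on $T$, there is a problem satisfying (S), (H) and Assumption~\ref{ass:noise}(a), with $\cL=\rho=\nu=1$ and $D\le4$, on which
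\[
\frac1T\sum_{t=1}^T\E|F'(X_t)|\ge c\,T^{-1/4}.
\]
\end{theorem}

On this class of problems, take $\beta_2=1$, $b=1/T$, $\delta=T^{-4/7}$ and $\gamma=T^{-5/7}$. Then \eqref{eq:average} is $\mathcal O(T^{-2/7})$ uniformly. Averaging the weights therefore improves the worst-case exponent of Muon.

\subsection{Convergence without smoothness}
For a Lipschitz objective, the Goldstein stationarity measure at radius $R$ is
\[
\st_R(X)=\inf\bigl\{\|A\|_*:\ A\in\operatorname{conv}\{\nabla F(Y):\|Y-X\|\le R,\ \nabla F(Y)\text{ exists}\}\bigr\}.
\]
Here the term $I_t'$ in \eqref{eq:budget} replaces the descent lemma. When it is small, the law of the state changes little along the step, even if the gradient changes abruptly.

\begin{theorem}[Nonsmooth nonconvex rate]
\label{thm:nonsmooth}
Assume (Lip), $\beta_2=1$ and $b>0$. Fix $\eta\in(0,1]$, and let the $s_t$ be uniform on $[1-\eta,1]$ and independent as in Proposition~\ref{prop:budget}. Put $R=\gamma/\delta$, $k=\lceil1/\delta\rceil$ and $B=\sqrt d\,(\nu+\Lambda/\eta)$. For $T\ge2k$,
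\begin{equation}
\label{eq:nonsmooth}
\frac1{T-k+1}\sum_{t=k}^T\E\,\st_R(X_t)
\le C\Bigl(\frac D{\gamma T}+B\sqrt\theta+\frac{E_0}{\delta T}\Bigr),
\end{equation}
where $C$ is an absolute constant. In particular, let $R>0$ and $E_0\le\epsilon\le\Lambda$. Choose $\delta=c\epsilon^2/B^2$ and $\gamma=R\delta$. Then the left-hand side is at most $\epsilon$ whenever
\[
T\ge C'\,\frac{B^2}{\epsilon^2}\Bigl(\frac D{R\epsilon}+1+\ell\Bigr),
\]
for suitable absolute constants $c,C'>0$.
\end{theorem}

\section{Discussion}
\label{sec:discussion}

\subsection{Momentum schedules}
\begin{remark}[The ratio $\gamma/\delta$]
The ratio $\gamma/\delta$ does not appear in \eqref{eq:plain}. Its role is to set the radius over which the momentum averages gradients. Tracking requires this radius to be of order $\epsilon/\cL$. Corollary~\ref{cor:rate} allows order $\sqrt{\epsilon/\rho}$, and Theorem~\ref{thm:nonsmooth} allows any prescribed radius. At the same momentum, the learning rate in \eqref{eq:schedule} is thus of order $\epsilon^{5/2}$, whereas \eqref{eq:tracking} permits only $\epsilon^3$.
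\end{remark}

\begin{remark}[Fixed momentum]
For fixed $\delta$, the bounds leave a residual of order $\sqrt\delta$. They are consistent with the counterexamples of \citet{Parshakova2026} and \citet{Lai2026}, in which the momentum is fixed and the objective may depend on it. With random initialization and step lengths, Theorem~\ref{thm:nonsmooth} bounds the remaining stationarity error uniformly over lower-bounded $\Lambda$-Lipschitz objectives.
\end{remark}

\subsection{Dimension dependence}
\begin{remark}[The size of $S$]
\label{rem:dimension}
Consider one $m\times n$ block with $m\le n$, so that $r=m$.

For independent $\mathcal N(0,\tau^2)$ noise entries, case (b) holds with $\nu=\tau\sqrt r$. Then $S=\tau r\sqrt n$, which is within an absolute factor of $\E\|\Xi\|_*$. Measured against the nuclear norm of the noise, $\epsilon_T$ has no dimension factor. The term $S\sqrt\delta$ in \eqref{eq:plain} is then sharp, as $F=0$ shows.

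For rank-one noise $\sigma uv^\top$ with independent uniform unit vectors $u,v$, case (b) holds with $\nu=\sigma/\sqrt n$. Then $S^2=r\sigma^2$, the same factor as for the transported method of \citet{ZhangLin2026}.

For arbitrary noise with $\E\|\Xi\|_*^2\le\sigma^2$, we obtain only $S^2=d\sigma^2$. Theorem~\ref{thm:nonsmooth} also has a factor $d\Lambda^2$. We do not know whether $d$ can be replaced by $r$ in these two places.
\end{remark}

The orders $\epsilon^{-7/2}$ and $R^{-1}\epsilon^{-3}$ agree with the optimal dimension-free Euclidean ones; see \citet{CMO2023} and the references there. The corresponding lower bounds let the dimension grow, so we do not claim minimax optimality at a fixed matrix size.

\subsection{Implementation scope}
\begin{remark}
Condition~\eqref{eq:orth} asks for accuracy proportional to $\delta$. Under our schedules this takes $\mathcal O(\log(rT))$ Newton--Schulz steps, and further steps do no harm. The tuned five-step quintic does not satisfy the condition; for that routine the bound of \citet{Peng2026} applies and ours do not. Theorems~\ref{thm:plain} and~\ref{thm:nonsmooth} use a small random $M_0$. The Nesterov correction and $M_0=0$ are covered under the oracle condition of Theorem~\ref{thm:nesterov}. All results assume exact arithmetic and no weight decay.
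\end{remark}

\section{Conclusion}
Muon can make progress without tracking the current gradient. Its steps change volume by a known factor, and this limits how strongly the update can depend on the latest sample. The resulting bounds give a $T^{-2/7}$ rate at averaged weights, a separation from the raw weights, and a finite-time guarantee for Lipschitz nonconvex objectives. It remains open to find the sharp dimension dependence for anisotropic noise and to treat Nesterov momentum on nonsmooth objectives.

\appendix

\section{Useful Lemmas}
A \emph{shear} is a map $(u,v)\mapsto(u+\psi(v),v)$ with $\psi$ measurable. It has a measurable inverse and preserves Lebesgue measure by Fubini's theorem. No continuity of $\psi$ is needed. We also use the Gaussian maximum-entropy bound: for $U\in\mathbb R^d$ with a density and any fixed $u_0$,
\begin{equation}
\label{eq:maxent}
h(U)\le\frac d2\log\Bigl(\frac{2\pi e}{d}\,\E\|U-u_0\|_\Fr^2\Bigr).
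\end{equation}

\begin{lemma}
\label{lem:entropy}
Let $U$ have a density and finite entropy, and let $\omega$ be independent of $U$. Let $\Phi_\omega$ be bijections, jointly measurable together with their inverses, that multiply Lebesgue measure by a constant $j>0$. If $U'=\Phi_\omega(U)$ has a finite second moment, then it has a density and finite entropy, and
\[
h(U'\mid\omega)=h(U)+\log j,\qquad
I(\omega;U')=h(U')-h(U)-\log j.
\]
\end{lemma}
\begin{proof}
If $p$ is the density of $U$, the conditional density of $U'$ is $j^{-1}p\circ\Phi_\omega^{-1}$. This gives the first identity, and averaging over $\omega$ gives a density for $U'$. Its entropy is at least $h(U'\mid\omega)$ and is bounded above by \eqref{eq:maxent}. Finally, $I(\omega;U')=h(U')-h(U'\mid\omega)$.
\end{proof}

\begin{lemma}
\label{lem:decouple}
Let $P,Q$ be probability measures, $\kappa=\KL(P\|Q)<\infty$, and $\E_Qf=0$.
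\begin{enumerate}
\item[(a)] If $\E_Qf^2\le\nu^2$ and $\E_Pf^2\le(\nu+v)^2$ with $v\ge0$, then $\E_Pf\le2\nu\sqrt\kappa+2v$.
\item[(b)] If $\E_Qe^{uf}\le e^{u^2\nu^2/2}$ for all real $u$, then $\E_Pf\le\nu\sqrt{2\kappa}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p,q$ be densities with respect to a common measure, and let $H^2=\int(\sqrt p-\sqrt q)^2\le2$. Jensen's inequality gives $\kappa\ge-2\log\int\sqrt{pq}\ge H^2$. By Cauchy--Schwarz,
\[
\E_Pf=\int f(\sqrt p+\sqrt q)(\sqrt p-\sqrt q)\le(2\nu+v)H,
\]
which proves (a). For (b), optimize the Donsker--Varadhan inequality $u\E_Pf\le\kappa+\log\E_Qe^{uf}$ over $u>0$.
\end{proof}

\begin{lemma}
\label{lem:martingale}
If $X_1,\dots,X_t$ have densities, then for deterministic weights $w_j$,
\[
\E\Bigl\|\sum_{j\le t}w_j\Xi_j\Bigr\|_*^2\le S^2\sum_{j\le t}w_j^2.
\]
Also $\E\|\Xi(X,\xi)\|_*^2\le S^2$ for almost every $X$.
\end{lemma}
\begin{proof}
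Let $V$ have independent blocks, each uniformly distributed among matrices whose singular values all equal one. Then $\|V\|=1$, and
\[
|W|^2:=\E_V\ip WV^2=\sum_l\frac{\|W^{(l)}\|_\Fr^2}{\max\{m_l,n_l\}}
\]
defines a Euclidean norm. Cauchy--Schwarz gives
\[
\|W\|_*\le\sum_l\sqrt{\min\{m_l,n_l\}}\,\|W^{(l)}\|_\Fr\le\sqrt d\,|W|.
\]
Either case of Assumption~\ref{ass:noise} implies $\E_\xi\ip{\Xi(X,\xi)}V^2\le\nu^2$, hence $\E|\Xi(X,\xi)|^2\le\nu^2$. The claim follows because martingale differences are orthogonal in this Euclidean norm.
\end{proof}

We will use this lemma with $w_j=\delta\beta^{t-j}$, for which $\sum_jw_j^2\le\delta$.

\section{Proofs of Propositions~\ref{prop:ns} and~\ref{prop:budget}}
\begin{proof}[Proof of Proposition~\ref{prop:ns}]
The iteration applies $p(x)=(3x-x^3)/2$ to the normalized singular values. This polynomial maps $[0,1)$ into itself and fixes $1$, so the norm bound holds. For $0\le x<1$,
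\[
\frac{p(x)}{1-p(x)}=\frac{x}{1-x}\cdot\frac{3-x^2}{2-x-x^2}\ge\frac32\cdot\frac x{1-x}.
\]
The $J$-fold composition $\phi_J$ therefore satisfies $x(1-\phi_J(x))\le(2/3)^J$ on $[0,1]$. For a block $N$ with normalized singular values $x_i$,
\[
\|N\|_{\mathrm{nuc}}-\ip N{\Orth(N)}
=\|N\|_\Fr\sum_ix_i\bigl(1-\phi_J(x_i)\bigr)
\le r(2/3)^J\|N\|_{\mathrm{nuc}}.
\]
Summing over blocks proves \eqref{eq:orth}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
Under (S), the descent lemma and $F\ge F^*$ give $\|\nabla F(X)\|_*^2\le2\cL(F(X)-F^*)$. Each step has length at most $\gamma$. Hence, under (S) or (Lip), Lemma~\ref{lem:martingale} gives $\E\|G_t\|_*^2\le\Gamma^2$ whenever $X_t$ has a density. If $X_1,\dots,X_t$ have densities, it follows that
\begin{equation}
\label{eq:moments}
\E\|X_{t+1}-X^\circ\|_\Fr^2\le d(a+\gamma T)^2,\qquad
\E\|M_t\|_\Fr^2\le d(b+\Gamma)^2.
\end{equation}

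For fixed $\xi$, the map $(X,M)\mapsto(X,\beta M+\delta g(X,\xi))$ is a scaling followed by a shear. It multiplies volume by $\beta^d$. For fixed $s$, the map $(X,M)\mapsto(X-\gamma s\Orth(M),M)$ is a shear. Starting from the Gaussian pair $(X_1,M_0)$, Lemma~\ref{lem:entropy} and \eqref{eq:moments} show inductively that all states have densities and finite entropies, and that
\begin{align*}
I_t&=h(X_t,M_t)-h(X_t,M_{t-1})+d\log(1/\beta),\\
I_t'&=h(X_{t+1},M_t)-h(X_t,M_t).
\end{align*}
These identities telescope:
\[
\sum_{t=1}^T(I_t+I_t')=h(X_{T+1},M_T)-h(X_1,M_0)+Td\log(1/\beta).
\]
We have $h(X_1,M_0)=d\log(2\pi e\,ab)$. Subadditivity, \eqref{eq:maxent} and \eqref{eq:moments} give
\begin{equation}
\label{eq:finalentropy}
h(X_{T+1},M_T)\le d\log\bigl(2\pi e(a+\gamma T)(b+\Gamma)\bigr).
\end{equation}
The entropy difference is thus at most $d\ell$. Since $\log(1/\beta)\le2\delta$ for $\delta\le1/2$, this proves \eqref{eq:budget}.
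\end{proof}

\section{Proof of Theorem~\ref{thm:plain}}
\label{app:plain}
\begin{proof}
\noindent\textbf{Step 1: Information.}
Proposition~\ref{prop:budget} and concavity give $T^{-1}\sum_t\sqrt{I_t}\le\sqrt{d\theta}$.

\noindent\textbf{Step 2: Bias.}
Let $P$ be the joint law of $\xi_t$ and $(X_t,M_t)$, and let $Q$ be the product of their laws. Then $\KL(P\|Q)=I_t$. Put $f(\xi,X,M)=\ip{\Xi(X,\xi)}{\Orth(M)}$. Under $Q$ the sample is independent of $(X,M)$, so $\E_Qf=0$.

In case (a) of Assumption~\ref{ass:noise}, we have $|f|\le\|\Xi(X,\xi)\|_*$. The pair $(X,\xi)$ has the same law under $P$ and $Q$, so both second moments of $f$ are at most $\nu^2$. In case (b), $\E_Qe^{uf}\le e^{u^2\nu^2/2}$. In both cases, Lemma~\ref{lem:decouple} gives
\[
\E\ip{\Xi_t}{O_t}\le2\nu\sqrt{I_t}.
\]

\noindent\textbf{Step 3: Momentum energy.}
By \eqref{eq:orth} and $N_t=M_t$,
\[
\delta\ip{G_t}{O_t}=\ip{M_t}{O_t}-\beta\ip{M_{t-1}}{O_t}
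\ge\beta\bigl(\|M_t\|_*-\|M_{t-1}\|_*\bigr)+\frac\delta2\|M_t\|_*.
\]
Sum over $t$, write $G_t=\nabla F(X_t)+\Xi_t$, and use Steps 1 and 2:
\begin{equation}
\label{eq:master}
\frac1T\sum_{t=1}^T\E\|M_t\|_*
\le\frac2T\sum_{t=1}^T\E\ip{\nabla F(X_t)}{O_t}+4S\sqrt\theta+\frac{2E_0}{\delta T}.
\end{equation}
This inequality holds whenever Proposition~\ref{prop:budget} applies.

\noindent\textbf{Step 4: Descent.}
Under (S), $F(X_{t+1})\le F(X_t)-\gamma\ip{\nabla F(X_t)}{O_t}+\cL\gamma^2/2$. Therefore
\begin{equation}
\label{eq:descent}
\frac1T\sum_{t=1}^T\E\ip{\nabla F(X_t)}{O_t}\le\frac D{\gamma T}+\frac{\cL\gamma}2.
\end{equation}
Substitution into \eqref{eq:master} proves \eqref{eq:plain}.
\end{proof}

\section{Proof of Theorem~\ref{thm:nesterov}}
\begin{proof}
Write $h_t=h(X_t,M_{t-1})$ and $H_t=\nabla F(X_t)$. The moment bounds \eqref{eq:moments} hold as before, with $\delta\tau$ in place of $b$.

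\noindent\textbf{Step 1: Information.}
Since $M_0=0$, the matrix tuple $N_1$ is a fixed multiple of $M_1=\delta G_1$. Thus $(X_1,M_1)\mapsto(X_2,M_1)$ is a shear. Conditioning on $\omega_1$ gives
\[
h_2=h(X_1,M_1)\ge d\log(2\pi e\,a\delta\tau).
\]
For $t\ge2$, define
\[
\widetilde Z_t=\frac{G_t-g_0(X_{t+1},\omega_t)}\tau=Z_t+\frac{e_t}\tau,
\qquad e_t=g_0(X_t,\omega_t)-g_0(X_{t+1},\omega_t).
\]
Then $\|e_t\|_*\le\cL\gamma$. For fixed $\omega_t$, consider the bijections
\begin{align*}
(X_t,M_{t-1},Z_t)&\mapsto(X_t,M_{t-1},G_t)\mapsto(X_t,M_t,G_t)\\
&\mapsto(X_{t+1},M_t,G_t)\mapsto(X_{t+1},M_t,\widetilde Z_t).
\end{align*}
They multiply volume by $\tau^d$, $\beta^d$, $1$ and $\tau^{-d}$. The third is a shear because $N_t$ is a function of $(M_t,G_t)$. If $h_t$ is finite, Lemma~\ref{lem:entropy} gives
\[
h(X_{t+1},M_t,\widetilde Z_t\mid\omega_t)=h_t+\frac d2\log(2\pi e)+d\log\beta.
\]
Subadditivity and \eqref{eq:maxent} then show that $h_{t+1}$ is finite, so the identity holds for all $t\ge2$.

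Let $P_t$ be the law of $(X_{t+1},M_t,\omega_t,\widetilde Z_t)$. Let $Q_t$ be the law of $(X_{t+1},M_t,\omega,Z)$, with $(\omega,Z)$ a fresh independent sample. The preceding identity yields
\[
\kappa_t:=\KL(P_t\|Q_t)
=h_{t+1}-h_t+d\log(1/\beta)+\tfrac12\bigl(\E\|\widetilde Z_t\|_\Fr^2-d\bigr).
\]
The last term is at most $d\chi$, because $\ip{Z_t}{e_t}\le\cL\gamma\|Z_t\|$ and $\|e_t\|_\Fr\le\cL\gamma$. Telescoping and using \eqref{eq:finalentropy}, we obtain $\sum_{t=2}^T\kappa_t\le Td(\theta+\chi)$.

\noindent\textbf{Step 2: Bias.}
Let $V$ be any measurable map with $\|V(X,M)\|\le1$, and put $V_t=V(X_{t+1},M_t)$. Consider $f(X,M,\omega,Z)=\ip{\Xi(X,(\omega,Z))}{V(X,M)}$. Under $Q_t$ it has mean zero and satisfies the moment bound supplied by Assumption~\ref{ass:noise}. Under $P_t$ it equals
\[
\ip{G_t-H_{t+1}}{V_t},
\]
which differs from $\ip{\Xi_t}{V_t}$ by at most $\cL\gamma$. Lemma~\ref{lem:decouple}, with $v=\cL\gamma$ in case (a), gives $\E\ip{\Xi_t}{V_t}\le2\nu\sqrt{\kappa_t}+3\cL\gamma$ for $t\ge2$. For $t=1$ the expectation is at most $S$. Hence
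\begin{equation}
\label{eq:nbias}
\frac1T\sum_{t=1}^T\E\ip{\Xi_t}{V_t}\le2S\sqrt{\theta+\chi}+3\cL\gamma+\frac ST.
\end{equation}

\noindent\textbf{Step 3: Momentum energy.}
Put $c=1+(1-\beta_2)/(\beta_2\delta)\in[1,3]$. Then
\[
\widehat N_t:=N_t/\beta_2=\beta M_{t-1}+c\delta G_t=cM_t-(c-1)\beta M_{t-1}.
\]
In particular, $\sum_t\|\widehat N_t\|_*\le5\sum_t\|M_t\|_*$. Define the smoothed energy
\[
K_X(M)=\E_\xi\|M+c\delta\,\Xi(X,\xi)\|_*.
\]
As a function of $M$, it is convex and $1$-Lipschitz in $\|\cdot\|_*$. It is differentiable because of the Gaussian component. We take $V(X,M)=\nabla K_X(M)$ in Step 2. Jensen's inequality, Lemma~\ref{lem:martingale} and the Lipschitz conditions give, almost surely along the iterates and for every $M$,
\[
K_{X_t}(M)\ge\|M\|_*,\qquad K_{X_t}(0)\le3\delta S,\qquad
|K_{X_{t+1}}(M)-K_{X_t}(M)|\le6\delta\cL\gamma.
\]

By \eqref{eq:orth},
\[
\delta\ip{H_t}{O_t}+\frac\delta{10}\|\widehat N_t\|_*
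\ge\|\widehat N_t\|_*-\|\widehat N_t-\delta H_t\|_*.
\]
Condition on the past and put $q(u)=K_{X_t}(\beta M_{t-1}+u\delta H_t)$. The right-hand side has conditional expectation $q(c)-q(c-1)$. This is at least $q(1)-q(0)$, since $q$ is convex and $c\ge1$. Convexity also gives
\begin{align*}
q(1)&=K_{X_t}(M_t-\delta\Xi_t)\ge K_{X_{t+1}}(M_t)-\delta\ip{\Xi_t}{V_t}-6\delta\cL\gamma,\\
q(0)&=K_{X_t}(\beta M_{t-1})\le\beta K_{X_t}(M_{t-1})+3\delta^2S.
\end{align*}
With $k_t=\E K_{X_{t+1}}(M_t)$, we conclude that
\[
\delta\,\E\ip{H_t}{O_t}+\frac\delta{10}\E\|\widehat N_t\|_*
\ge k_t-\beta k_{t-1}-\delta\,\E\ip{\Xi_t}{V_t}-6\delta\cL\gamma-3\delta^2S.
\]
Now $\sum_t(k_t-\beta k_{t-1})\ge\delta\sum_t\E\|M_t\|_*-3\delta S$. Summing and dividing by $\delta T$ yields
\[
\frac1{2T}\sum_{t=1}^T\E\|M_t\|_*
\le\frac1T\sum_{t=1}^T\E\bigl[\ip{H_t}{O_t}+\ip{\Xi_t}{V_t}\bigr]+6\cL\gamma+3\delta S+\frac{3S}T.
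\]

\noindent\textbf{Step 4: Descent.}
Inequality \eqref{eq:descent} holds for every $\beta_2$. Inserting it and \eqref{eq:nbias} into the last display proves \eqref{eq:nesterov}.
\end{proof}

\section{Proof of Corollary~\ref{cor:rate}}
\begin{proof}
Fix $t$. We have $Y_t=\sum_{j=1}^tw_jX_j$, where $w_1=\beta^{t-1}$ and $w_j=\delta\beta^{t-j}$ for $j\ge2$. These weights are the law of $\max\{t-U,1\}$ for a geometric variable $U\ge0$ of variance $\beta/\delta^2$. Hence
\[
\sum_jw_j\|X_j-Y_t\|^2\le\sum_{i,j}w_iw_j\|X_i-X_j\|^2
\le\gamma^2\sum_{i,j}w_iw_j(i-j)^2\le\frac{2\gamma^2}{\delta^2}.
\]
Put $A_t=\sum_jw_j\nabla F(X_j)$. Expand each gradient around $Y_t$ using (H). The linear terms sum to zero, so $\|A_t-\nabla F(Y_t)\|_*\le\rho\gamma^2/\delta^2$. Moreover,
\[
M_t-A_t=\beta^t\bigl(M_0-\nabla F(X_1)\bigr)+\delta\sum_{j=1}^t\beta^{t-j}\Xi_j.
\]
By Lemma~\ref{lem:martingale}, $\E\|M_t-A_t\|_*\le\beta^t(E_0+\sqrt{2\cL D})+S\sqrt\delta$. Averaging over $t$ proves \eqref{eq:average}.

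Under \eqref{eq:schedule},
\[
\frac D{\gamma T}=S\sqrt\delta=\frac{\rho\gamma^2}{\delta^2}=\epsilon_T,
\qquad\delta\asymp T^{-4/7},\qquad\gamma\asymp T^{-5/7}.
\]
Thus $\ell/T$ and $\chi$ are $o(\delta)$, while $\gamma$, $\delta$ and $1/(\delta T)$ are $o(\epsilon_T)$. The right-hand side of \eqref{eq:average} is $(4+4\sqrt2+o(1))\epsilon_T$, and $4+4\sqrt2<10$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Put $\epsilon=T^{-1/4}$ and $C_0=600$, and let $T$ be large. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define $F_0$ by $F_0'(x)=\epsilon\psi(x+3/\epsilon)$. Then $|F_0''|,|F_0'''|\le1$ and $D\le4$. Also $F_0'\le\epsilon$ everywhere, with equality on $[-2/\epsilon,\infty)$. We distinguish three cases.

\noindent\textbf{Case 1: $\gamma\le\epsilon^3$.}
Use $F_0$ without noise. The total displacement is at most $\gamma T\le1/\epsilon$. On the event $X_1\ge0$, every gradient therefore equals $\epsilon$.

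\noindent\textbf{Case 2: $\delta\ge C_0\epsilon^2$.}
Use $F_0$ with $G_t=F_0'(X_t)+2\epsilon(\xi_t/p-1)$, where $\xi_t$ is Bernoulli with mean $p=4\epsilon^2$. The variance is at most one. We can write
\[
N_t=\beta_2\beta^tM_0+\sum_{i=0}^{t-1}v_iG_{t-i},
\qquad v_0=1-\beta\beta_2,\quad v_i=\beta_2\delta\beta^i\ \ (i\ge1).
\]
Put $W=\sum_{i<t}v_i\ge\delta$. Since $F_0'\le\epsilon$,
\[
N_t\le-\epsilon W+\frac{2\epsilon}p\sum_{i<t}v_i\xi_{t-i}+|M_0|.
\]
Let $j=\lfloor1/(16p)\rfloor$. With probability at least $15/16$, all terms with $i<j$ vanish. Since $v_{i+j}\le\beta^jv_i$, the other terms contribute at most $2\epsilon\beta^jW$ in expectation. They reach $\epsilon W/2$ with probability at most $4\beta^j\le4e^{-C_0/128}\le1/16$. Finally, $\Pr(|M_0|\ge\epsilon W/2)\le2b/(\epsilon\delta)\le1/8$.

These events are independent of $X_1$, so $\Pr(N_t\ge0\mid X_1)\le1/4$ for every $t$. By Markov's inequality, with conditional probability at least $1/2$, at least half of the first $t-1$ steps go to the right. In that event $X_t\ge X_1$. Hence $\Pr(X_t\ge0)\ge1/4$ and $\E|F_0'(X_t)|\ge\epsilon/4$.

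\noindent\textbf{Case 3: $\gamma>\epsilon^3$ and $\delta<C_0\epsilon^2$.}
Use $F(x)=x^2/2$ and $G_t=X_t+\xi_t$, with independent uniform signs $\xi_t$. For fixed samples, $M_0$ and earlier step directions, $N_t$ is a nonconstant affine function of $X_1$. Thus $N_t\ne0$ almost surely, and $|X_t|+|X_{t+1}|\ge\gamma$. This settles the case $\gamma\ge\epsilon$.

Suppose that $\gamma<\epsilon$, and put $w=\lfloor\gamma^{-2/3}\rfloor$. Then $w$ is large, $w\le\sqrt T$, and $\delta w\le C_0$. Condition on the history through a time $t_0$, and consider $X_{t_0+1},\dots,X_{t_0+2w}$. If $|X_{t_0+1}|\ge4\gamma w$, all these points have modulus at least $2\gamma w$. Otherwise all have modulus at most $6\gamma w$. In that case, for $k\le2w$,
\[
\frac{N_{t_0+k}}{\beta_2\delta}=\frac{\beta^kM_{t_0}}\delta+\beta^kU_k+e_k,
\qquad U_k=\sum_{i=1}^k\beta^{-i}\xi_{t_0+i},
\]
where $|e_k|\le(2w+2)6\gamma w+2\le15\sqrt w$. Here we used $(1-\beta_2)/(\beta_2\delta)\le2$ and $\gamma w^{3/2}\le1$.

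By symmetry, assume $M_{t_0}\ge0$. The weights $\beta^{-i}$ lie in $[1,A]$ with $A=e^{4C_0}$. The Berry--Esseen theorem gives $\Pr(U_w>17A\sqrt w)\ge c_1$ for an absolute $c_1>0$ and all large $w$. Independently, Kolmogorov's inequality gives $\max_{w\le k\le2w}|U_k-U_w|\le2A\sqrt w$ with probability at least $3/4$. On both events, $N_{t_0+k}>0$ for $w\le k\le2w$. The corresponding iterates form an arithmetic progression with spacing $\gamma$, so their moduli sum to at least $\gamma w^2/4$.

In either situation, the conditional expected average of $|X_t|$ over the window is at least $c_2\gamma w\ge c_2\epsilon/2$, with $c_2>0$ absolute. Disjoint complete windows cover at least half of the horizon, which finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:nonsmooth}}
\begin{proof}
\noindent\textbf{Step 1: Information and invariance along the step.}
Fix $t$. The shears $\Psi_u(X,M)=(X-\gamma u\Orth(M),M)$ satisfy $\Psi_u\circ\Psi_v=\Psi_{u+v}$. Let $\pi_u$ be the law of $\Psi_u(X_t,M_t)$; it has a density by Proposition~\ref{prop:budget}. Write $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. Bijections preserve this distance, so
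\[
\Theta(u):=\TV(\pi_0,\pi_u)=\TV(\pi_v,\pi_{v+u})\qquad\text{for all }v.
\]
In particular, $\Theta$ is subadditive.

The law of $(X_{t+1},M_t)$ is the mixture $\bar\pi=\E_s\pi_s$, and $I_t'=\E_s\KL(\pi_s\|\bar\pi)$. Pinsker's inequality gives $\E_s\TV(\pi_s,\bar\pi)\le\sqrt{I_t'/2}$. Let $0\le u\le\eta/2$, and draw $v$ uniformly from $[1-\eta,1-\eta/2]$. The densities of $v$ and $v+u$ are at most twice that of $s$. Therefore
\[
\Theta(u)\le\E_v\bigl[\TV(\pi_v,\bar\pi)+\TV(\pi_{v+u},\bar\pi)\bigr]\le4\sqrt{I_t'/2}.
\]
Splitting $u\in[0,1]$ into $\lceil2/\eta\rceil\le3/\eta$ equal parts gives $\Theta(u)\le9\sqrt{I_t'}/\eta$.

\noindent\textbf{Step 2: Descent without smoothness.}
Put $f(X,M)=\ip{\nabla F(X)}{\Orth(M)}$, and set $f=0$ where the gradient does not exist. Then $|f|\le\Lambda$, so for $u\in[0,1]$,
\[
\int f\,d\pi_u\ge\E\ip{\nabla F(X_t)}{O_t}-\frac{18\Lambda}\eta\sqrt{I_t'}.
\]
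Every $\pi_u$ has a density. By Fubini's theorem, almost surely $F$ is differentiable at $X_t-\gamma uO_t$ for almost every $u$. The restriction of $F$ to this line is Lipschitz, and hence is the integral of its derivative. Since $s_t$ is independent of $(X_t,M_t)$,
\[
\E F(X_t)-\E F(X_{t+1})=\gamma\int_0^1\Pr(s_t>u)\Bigl(\int f\,d\pi_u\Bigr)du.
\]
We have $\int_0^1\Pr(s_t>u)\,du=1-\eta/2\ge1/2$. Summing over $t$ and using \eqref{eq:budget} gives
\[
\frac1T\sum_{t=1}^T\E\ip{\nabla F(X_t)}{O_t}\le\frac{2D}{\gamma T}+\frac{18\Lambda}\eta\sqrt{d\theta}.
\]

\noindent\textbf{Step 3: Momentum energy.}
Inequality \eqref{eq:master} applies under (Lip). Together with Step 2, it gives
\[
\bar M:=\frac1T\sum_{t=1}^T\E\|M_t\|_*\le\frac{4D}{\gamma T}+36B\sqrt\theta+\frac{2E_0}{\delta T}.
\]

\noindent\textbf{Step 4: Stationarity.}
For $t\ge k$,
\[
\delta\sum_{j=t-k+1}^t\beta^{t-j}\nabla F(X_j)
=M_t-\beta^kM_{t-k}-\delta\sum_{j=t-k+1}^t\beta^{t-j}\Xi_j.
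\]
The points on the left lie within $\gamma(k-1)\le R$ of $X_t$. Their weights sum to $1-\beta^k\ge1/2$. Normalizing the weights and applying Lemma~\ref{lem:martingale}, we get
\[
\E\,\st_R(X_t)\le2\E\|M_t\|_*+\E\|M_{t-k}\|_*+2S\sqrt\delta.
\]
Since $T-k+1\ge T/2$, the average over $t=k,\dots,T$ is at most $6\bar M+2E_0/T+2S\sqrt\delta$. This proves \eqref{eq:nonsmooth}.

For the last assertion, $T\ge\ell/\delta$ implies $B\sqrt\theta\le\sqrt{3c}\,\epsilon$. Choose $c\le1/2$ so that this is at most $\epsilon/(3C)$. For $C'$ large enough, the stated horizon satisfies $T\ge\max\{2k,\ell/\delta\}$ and makes each of the other two terms in parentheses in \eqref{eq:nonsmooth} at most $\epsilon/(3C)$.
\end{proof}

\end{document}
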